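# A SHORT PROOF OF THE EXISTENCE AND CHARACTERIZATION THEOREM FOR ISOTONIC SPLINES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an elementary proof of the theorem of Wright and Wegman (1980) on isotonic and convex splines. The integral of $(f^{(m)})^2$ is minimized subject to finite bounds at $n\ge m$ points and a shape constraint $Ff\ge0$, the constraints being assumed consistent. If $F=\pm D^k$ with $0\le k<m$, a solution exists and is a polynomial spline of degree $2m-1$ with a closed countable set of knots. The knots are finite in number if $k\ge m-2$. No multiplier theorem or strict feasibility is needed. The original statement allows any continuous $F:W_m\to W_1$ commuting with differentiation, and an example shows that it is false in that generality. We prove it for all such $F$ with one correction: a piece of the solution may satisfy $Ff=0$ instead of being a polynomial.

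*Key words and phrases.* Isotonic spline, convex spline, knots, contact set.

## 1. Introduction

A regression curve is often known to be positive, monotone or convex, and is also expected to be smooth. Wright and Wegman (1980) combined these requirements by minimizing $\int_0^1(f^{(m)})^2$ subject to bounds at the data points and an inequality $Ff\ge0$. Their main result, Theorem 4.1, asserts that a solution exists and is a polynomial spline of degree $2m-1$, with knots at the data points and at countably many other points. Their Theorem 3.1 treats a restricted problem in which the possible knots are known in advance.

Their proof rests on an existence theorem of Attéia (1968) and a dual characterization of Laurent (1969). It shows that the solution is a polynomial away from the active constraints. It does not show that the knots are countable, since the boundary of the active set might a priori be a Cantor set.

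Later work on existence and characterization includes Utreras (1985), Micchelli and Utreras (1988) and Mammen and Thomas-Agnan (1999). The closest results on the additional knots are those of Opfer and Oberle (1988), mainly for nonnegative cubic splines, and Fredenhagen, Oberle and Opfer (1999), for monotone cubic splines. Both use optimal control theory. Maad Sasane (2019) treats monotone smoothing by the Karush–Kuhn–Tucker theorem. Robbins (1980) showed that a state constraint of third order can produce infinitely many isolated contacts, so the count of knots requires an argument. We know of no earlier proof of countability for general orders.

In this paper we vary the solution directly. Existence, and the polynomial form away from the active constraints, follow from two short classical arguments. To count the knots we make two variations between points of high-order contact: one lowers $Ff$ and the other raises it. Together they force a fixed polynomial to change sign, which it can do only finitely often. The second variation uses the spline orthogonality relation that goes back to Holladay (1957).

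Section 3 proves the restricted theorem for every $F$. Section 4 proves the main theorem for $F=\pm D^k$, which covers positive, monotone and convex functions. The theorem as originally printed is false for $F=D-1$, as Section 5 shows. Section 6 proves the corrected statement for every $F$.

## 2. Order operators and isotonic splines

Let $\|\cdot\|$ be the norm of $L_2[0,1]$ and let $D=d/dt$. For $j\ge1$, let $W_j$ be the Hilbert space of functions on $[0,1]$ with $f,\dots,f^{(j-1)}$ absolutely continuous and $f^{(j)}\in L_2$. Its squared norm is $\sum_{i\le j}\|f^{(i)}\|^2$.

Throughout, $F:W_m\to W_1$ is a nonzero continuous linear map with $DFf=FDf$ for smooth $f$. We are given distinct points $t_1,\dots,t_n$ in $[0,1]$ and real numbers $\alpha_i\le\beta_i$. As in Wright and Wegman (1980), $n\ge m$. The *general problem* is

$$
\begin{gathered}
\text{minimize }\|f^{(m)}\|^2\text{ over }f\in W_m\text{ subject to}\\
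Ff\ge0\text{ on }[0,1],\qquad \alpha_i\le f(t_i)\le\beta_i,\quad i=1,\dots,n.
\end{gathered}\tag{2.1}
$$

The *restricted problem* adds, for given $\varepsilon>0$ and $N\ge1$, the constraints

$$Ff(j/N)\ge\varepsilon,\qquad j=0,\dots,N.\tag{2.2}$$

We write $T$ for the set of the $t_i$, together with the points $j/N$ in the restricted problem.

A function in $W_m$ is a *polynomial spline of degree $2m-1$* with knots in a closed set $\Sigma$ if it is a polynomial of degree at most $2m-1$ on every open interval missing $\Sigma$. We require $\Sigma$ to be closed because otherwise the rationals would serve as knots for any function.

**Lemma 2.1.** *$F=p(D)$ for a real polynomial $p$ of degree $k\le m-1$.*

*Proof.* Extend $F$ to complex functions and put $e_\lambda(t)=e^{\lambda t}$. Since $DFe_\lambda=\lambda Fe_\lambda$, we have $Fe_\lambda=p(\lambda)e_\lambda$, where $p(\lambda)=Fe_\lambda(0)$ is entire and is real for real $\lambda$. The norm of $e_\lambda$ in $W_j$ is $(\sum_{i\le j}|\lambda|^{2i})^{1/2}\|e_\lambda\|$, so continuity of $F$ gives $|p(\lambda)|\le C(1+|\lambda|)^{m-1}$. By Liouville's theorem, $p$ is a polynomial of degree at most $m-1$. Differentiating at $\lambda=0$ shows that $F=p(D)$ on polynomials, which are dense in $W_m$. ∎

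**Lemma 2.2.** *The functions satisfying the bounds at the $t_i$ and $\|f^{(m)}\|\le R$ form a bounded subset of $W_m$. Each of the two problems has a solution if its constraints are consistent.*

*Proof.* Write such an $f$ as its Taylor polynomial of degree $m-1$ at $0$ plus a remainder. The remainder is bounded in $W_m$. Hence the polynomial is bounded at $n\ge m$ distinct points, and so it is bounded in $W_m$ too.

A minimizing sequence therefore has a weakly convergent subsequence. Each constraint defines a closed half-space, so the limit is feasible. It is a solution because $\|f^{(m)}\|$ is weakly lower semicontinuous. ∎

**Lemma 2.3.** *Let $s$ solve either problem, and let $I\subset(0,1)$ be an open interval missing $T$.*

(a) *If $\phi\in W_m$ has compact support in $I$ and $F(s+\delta\phi)\ge0$ for all small $\delta>0$, then $\int s^{(m)}\phi^{(m)}\ge0$.*

(b) *If $Fs>0$ on $I$, then $s$ is a polynomial of degree at most $2m-1$ on $I$.*

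*Proof.* By Lemma 2.1, both $\phi$ and $F\phi$ vanish on $T$, so $s+\delta\phi$ is feasible. Differentiating $\|s^{(m)}+\delta\phi^{(m)}\|^2$ at $\delta=0$ gives (a). If $Fs>0$ on $I$, then (a) applies to $\pm\phi$ for every smooth $\phi$ with compact support in $I$. Thus $D^{2m}s=0$ on $I$ as a distribution, which gives (b). ∎

## 3. The restricted spline

Suppose $g\in W_m$ satisfies the bounds at the $t_i$ and $Fg\ge\varepsilon$ on $[0,1]$. Let $B$ be the supremum of $\|DFf\|$ over all $f$ satisfying those bounds with $\|f^{(m)}\|\le\|g^{(m)}\|$. It is finite by Lemma 2.2.

**Theorem 3.1.** *If $N>B^2/\varepsilon^2$, the restricted problem has a solution. Every solution is a polynomial spline of degree $2m-1$ with knots among the $t_i$ and the $j/N$.*

*Proof.* Since $g$ is feasible, a solution exists, and every solution $s$ has $\|DFs\|\le B$. Given $t$, choose $j$ with $|t-j/N|\le1/N$. By the Cauchy–Schwarz inequality,

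$$Fs(t)\ge\varepsilon-BN^{-1/2}>0.$$

Now apply Lemma 2.3(b). ∎

Wright and Wegman use a constant $d$ with $\|DFf\|\le d\|f^{(m)}\|$ and take $N>d^2\|g^{(m)}\|^2/\varepsilon^2$. Whenever such a $d$ exists, $B\le d\|g^{(m)}\|$, so their statement is included.

## 4. The general spline

Given a solution $s$ of (2.1), let $K$ be the boundary in $[0,1]$ of the contact set $\{t:Fs(t)=0\}$. This closed set will supply the additional knots.

**Theorem 4.1.** *Let $F=cD^k$ with $c\ne0$ and $0\le k<m$, and suppose the constraints of (2.1) are consistent. Then a solution exists, and every solution is a polynomial spline of degree $2m-1$ with knots in $T\cup K$. The set $K$ has finitely many accumulation points, and so is countable. It is finite if $k\ge m-2$.*

We need two lemmas. By rescaling $F$, and if necessary replacing $f$ by $-f$ and reflecting the bounds, we may take $p$ to be monic. Put

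$$u=Fs\ge0,\qquad r=m-k,$$

so that $u\in W_r$. Call $x$ *flat* if $u(x)=\dots=u^{(r-1)}(x)=0$. By Taylor's formula, a zero of $u$ that is not flat is isolated.

Let $I$ be a component of $(0,1)\setminus T$. Let $J=[a,b]\subset I$, with $a<b$, be an interval on which $u>0$, and put $I_+=I\cap(b,1)$. By Lemma 2.3(b), $s$ agrees on $J$ with a polynomial $\pi$ of degree at most $2m-1$. Call $\psi\in W_r$ *admissible* if it has compact support in $I_+$ and $u+\psi\ge0$.

**Lemma 4.2.** *If $F=D^k$, there is a polynomial $q$ of degree less than $k$ (zero if $k=0$) such that*

$$\int u^{(r)}\psi^{(r)}\ge\int q\psi\qquad\text{for every admissible }\psi.\tag{4.1}$$

*Proof.* Let $\phi_0\in W_m$ be the solution of $F\phi_0=\psi$ that vanishes to the right of the support of $\psi$. Let $\chi$ be smooth, equal to $0$ near $[0,a]$ and to $1$ near $[b,1]$. Then $\phi=\chi\phi_0$ has compact support in $I$.

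Off $J$ we have $F(s+\delta\phi)=u+\delta\psi\ge0$ for $0<\delta\le1$. On $J$ we have $F(s+\delta\phi)>0$ for small $\delta$. Hence $\int s^{(m)}\phi^{(m)}\ge0$ by Lemma 2.3(a). Integration by parts gives $\int\pi^{(m)}\phi^{(m)}=0$. Subtracting, and using $s=\pi$ on $J$, we obtain

$$\int_{I_+}(s-\pi)^{(m)}\phi^{(m)}\ge0.\tag{4.2}$$

So far the form of $F$ has played no part. For $F=D^k$ we have $s^{(m)}=u^{(r)}$ and $\phi^{(m)}=\psi^{(r)}$ on $I_+$. Thus (4.2) is (4.1) with $q=(-1)^r\pi^{(m+r)}$, whose degree is at most $2m-1-(m+r)=k-1$. ∎

**Lemma 4.3.** *For any $F$, suppose $q$ is continuous on $I_+$ and satisfies (4.1). If $x<z<y$ are flat points of $K$ in $I_+$, then*

$$0<\int_x^y(u^{(r)})^2\le\int_x^y qu,\tag{4.3}$$

*and $q$ changes sign in $(x,y)$.*

*Proof.* First we lower $u$. Take $\psi=-u$ on $[x,y]$ and $\psi=0$ elsewhere. This is admissible because $x$ and $y$ are flat, and (4.1) gives the second inequality in (4.3). The first holds because $x$ is flat and $u$ does not vanish identically near $z\in K$. In particular, $q$ is positive somewhere in $(x,y)$.

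Next we raise $u$. Let $\psi$ be the continuous function that vanishes outside $(x,y)$, equals $1$ at $z$, and whose derivative is a constant multiple of

$$[(t-x)(z-t)]^{r-1}\ \text{ on }(x,z),\qquad [(t-z)(y-t)]^{r-1}\ \text{ on }(z,y).$$

Then $\psi\in W_r$ and $\psi>0$ on $(x,y)$, so $\psi$ is admissible. Its two pieces are polynomials of degree $2r-1$. Integrate by parts $r$ times on each piece. The boundary terms vanish because $x,z,y$ are flat, so $\int u^{(r)}\psi^{(r)}=0$. By (4.1), $\int q\psi\le0$. Hence $q$ is also negative somewhere in $(x,y)$. ∎

*Proof of Theorem 4.1.* A solution exists by Lemma 2.2. On an open interval missing $T\cup K$, either $u>0$ throughout or $u=0$ throughout. In the first case $s$ is a polynomial of degree at most $2m-1$ by Lemma 2.3(b). In the second it is a polynomial because $s^{(k)}=0$.

Suppose some component $I$ contains $2k+4$ flat points of $K$. The first of them is a limit of points where $u>0$. We may therefore choose $J$ to the left of the others, say $x_0<\dots<x_{2k+2}$. By Lemma 4.3, the polynomial $q$ of Lemma 4.2 changes sign in each of the $k+1$ disjoint intervals $(x_{2j},x_{2j+2})$. Its degree makes this impossible.

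Thus $K$ has finitely many flat points, and all its other points are isolated. If $r\le2$, every zero of $u$ in $(0,1)$ is flat, since it is a minimum of $u\in C^{r-1}$. In that case $K$ is finite. ∎

## 5. An example

Some restriction on $F$ is needed for the conclusion of Theorem 4.1. Take $m=n=2$, $F=D-1$ and the bounds

$$\tfrac7{12}\le f(0)\le1,\qquad 0\le f(\tfrac12)\le1.$$

The function $g(t)=\frac35(\frac{11}4)^t$ satisfies these bounds strictly, and $Fg>0$ because $\frac{11}{4}>e$. So all the hypotheses of Theorem 4.1 of Wright and Wegman (1980) hold. Define

$$
s(t)=\begin{cases}\frac13t^3+\frac34t+\frac7{12},&0\le t\le\frac12,\\[2pt] e^{t-1/2},&\frac12\le t\le1.\end{cases}
$$

Then $s\in C^2$, $s(0)=\frac7{12}$ and $s(\frac12)=1$. Also $Fs=\frac13(t-\frac12)^2(2-t)$ on $[0,\frac12]$ and $Fs=0$ on $[\frac12,1]$, so $s$ is feasible. For $\phi\in W_2$, integration by parts gives

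$$
\int_0^1s''\phi''=2\phi(0)-\frac{3-e}{2}\,\phi(\tfrac12)+\sqrt e\,\Big[F\phi(1)+\int_{1/2}^1\sinh(1-t)\,F\phi(t)\,dt\Big].
$$

If $f$ is feasible and $\phi=f-s$, every term on the right is nonnegative. Hence $\|f''\|\ge\|s''\|$. Equality forces $\phi''=0$ and $\phi(0)=\phi(\frac12)=0$, that is, $f=s$. The unique solution is therefore $s$, and it is not a polynomial on any subinterval of $[\frac12,1]$.

## 6. Other operators

The example shows that pieces satisfying $Fs=0$ must be allowed. No other change is necessary.

**Theorem 6.1.** *Let $F$ be any operator as in Section 2, and suppose the constraints of (2.1) are consistent. Then a solution exists. For every solution $s$, the closed set $K$ is countable. On each open interval missing $T\cup K$, either $s$ is a polynomial of degree at most $2m-1$ or $Fs=0$.*

*Proof.* Existence and the last assertion follow as before, and Theorem 4.1 covers $k=0$. Let $k\ge1$, and suppose that $K\cap I$ is uncountable for some component $I$. Its condensation points in $I$ form a nonempty set without isolated points. Choose $J$ to the left of some of them, and let $S$ be the set of those in $I_+$. Then $S\subset K$ has no isolated points, so its points are flat.

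*We first recover (4.1).* Put $F^*=p(-D)$. Let $v$ vanish up to $b$ and solve $F^*v=s-\pi$ on $J\cup I_+$. Write

$$FF^*=(-1)^kD^{2k}+\sum_{j<k}a_jD^{2j},\qquad h=F\pi+\sum_{j<k}a_jv^{(2j)}.$$

On $I_+$ we have $FF^*v=u-F\pi$, that is,

$$(-1)^kv^{(2k)}=u-h.\tag{6.1}$$

For $\phi$ as in (4.2),

$$
0\le\int_I(F^*v^{(m)})\,\phi^{(m)}=(-1)^k\int_Iv^{(m+k)}(F\phi)^{(r)}=\int_{I_+}(u-h)^{(r)}\psi^{(r)}.
$$

The first equality holds by integration by parts for smooth $\phi$ with compact support in $I$, and by approximation for our $\phi$.

Taking smooth $\psi\ge0$ shows that $(-1)^rD^{2r-2}(u-h)$ has a nonnegative second derivative as a distribution on $I_+$. It is therefore a convex function, and so is continuous. By (6.1), $v\in C^{2k+2r-2}$ on $I_+$, whence $h\in C^{2r}$ and $u\in C^{2r-2}$ there. Thus (4.1) holds with the continuous function $q=(-1)^rh^{(2r)}$.

By Lemma 4.3, $q$ changes sign in every neighborhood of every point of $S$. So $q=0$ on $S$. By Taylor's formula, $u,\dots,u^{(2r-2)}$ also vanish on $S$.

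*We next show that $q$ is too small for (4.3).* Let $V$ be the finite-dimensional space of functions on $I_+$ spanned by $v,\dots,v^{(2k-1)}$ and the polynomials of degree less than $2m$. It contains $h$ and $h'$, and (6.1) gives $DV\subset V+\mathbb Ru$. Differentiating $h$ repeatedly, we obtain

$$q=q_1+\sum_{j=0}^{2r-2}\gamma_ju^{(j)},\qquad q_1\in V,$$

with constants $\gamma_j$. Hence $q_1$ belongs to $V_0=\{\omega\in V:\omega=0\text{ on }S\}$.

Since $S$ has no isolated points, the derivative of a member of $V_0$ also vanishes on $S$. So does $u$, and therefore $DV_0\subset V_0+\mathbb Ru$. A column $Y$ of functions spanning $V_0$ thus satisfies $Y'=MY+\rho u$ for a constant matrix $M$ and vector $\rho$.

Take $x<z<y$ in $S$. As $Y(x)=0$, variation of constants gives $|q_1|\le C\int_x^yu$ on $[x,y]$. For $j\le2r-2$, integration by parts turns $\int_x^yu^{(j)}u$ into $\pm\int_x^yu^{(i)}u^{(j-i)}$, with both orders below $r$. Since $x$ is flat, each derivative of $u$ of order below $r$ has $L_2[x,y]$ norm at most $y-x$ times that of $u^{(r)}$. Consequently

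$$\int_x^yqu\le C'(y-x)^2\int_x^y(u^{(r)})^2,$$

with $C'$ independent of $x$ and $y$. This contradicts (4.3) when the three points are close enough. ∎

## 7. Concluding remarks

The monotone cubic and convex quintic splines in Section 5 of Wright and Wegman (1980) have $k=m-1$. By Theorem 4.1, they always have finitely many knots.

Our variations are local and leave the values $f(t_i)$ unchanged. Theorem 4.1 therefore also holds for constraints $\pm f^{(k)}\ge0$, with $k<m$, whose sign switches at finitely many prescribed points, once those points are added to $T$. This covers the unimodal and convex–concave constraints in their Examples 2.4 and 2.5.

For the same reason, Theorems 4.1 and 6.1 hold for the minimization of $\sum_i(y_i-f(t_i))^2+\lambda\|f^{(m)}\|^2$ subject to $Ff\ge0$, where $\lambda>0$ and $n\ge m$. In that problem the objective itself supplies the bounds used in Lemma 2.2.
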